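\documentclass[11pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\oP}{\overline{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\title[The Limits of Expected Signature Matching]{Expected Signature Matching:\\ The Noise Cutoff and the Limits of Picard Iteration}
\author{Claude}
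\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Expected Signature Matching Method of Semnani, Guan, Robeva and Lee fits a linear signature SDE by matching empirical signatures to expected Picard iterates. It is proved to be consistent when samples with large driving noise are discarded, and it is implemented without this cutoff. We find the limits of both versions for Brownian noise and signature order $q\ge2$. Without the cutoff, on any given time horizon, the expected iterates diverge doubly exponentially for almost every parameter and every word that is not purely temporal. For such words and almost every parameter, their smallest uniform error on $[0,T]$, over all Picard depths, is $\exp\big(-(1+o(1))\log^2(1/T)/(2\log\varphi_q)\big)$ as $T\to0$. Here $\varphi_q$ is the growth rate of the $q$-step Fibonacci numbers. For the bounded diffusion $\tanh(\theta W)$ with $q=2$, all real solutions of the matching equation tend to zero with the depth, whatever the sample, and the same expression is the optimal worst-case bias over $\theta\in(0,1]$. With the cutoff and $T\le1$, the error at depth $r$ is at most $(C/r)^{r/2}$, and in general only the constant can be improved. Finally, we give an example in which the cutoff supplies information that no estimator based on the trajectories can have.
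\end{abstract}

\maketitle

\section{Introduction}

Many random systems have memory, and a stochastic differential equation (SDE) describing one needs coefficients that depend on the past of the solution. The path signature provides coordinates for this past. A \emph{linear signature SDE} of order $q$~\cite{CST} has the form
\begin{equation}\label{eq:intro}
dY_t=A_\theta(\bY_t)\,dt+B_\theta(\bY_t)\circ dW_t ,
\end{equation}
where $W$ is a Brownian motion, $\bY_t$ is the signature of the time-augmented solution up to level $q$, and $\theta$ lists the coefficients of the linear maps $A_\theta$ and $B_\theta$.

Building on work of Papavasiliou and Ladroue~\cite{PL}, Semnani, Guan, Robeva and Lee~\cite{SGRL} estimate $\theta$ by the \emph{Expected Signature Matching Method} (ESMM). Let $\bY(r)$ be the $r$th Picard iterate of the equation satisfied by $\bY$. Let $E_\xi$ be the event that the driving rough path has norm less than a small constant $\xi$ on $[0,T]$. Both
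\[
P_r(\theta)=\E[\bY(r)_T\,\chi_{E_\xi}]\qquad\text{and}\qquad \oP_r(\theta)=\E[\bY(r)_T]
\]
are polynomials in $\theta$. The method equates some coordinates of $P_r$ with their empirical counterparts. Under a Jacobian condition, this system has a solution close to the true parameter once $r$ and the sample size are large, with a rate that is exponential in $r$~\cite[Theorem 5.11]{SGRL}. The experiments of~\cite{SGRL} use $\oP_r$ instead, because it is explicitly computable and $\PP(E_\xi)\to1$ as $T\to0$~\cite[Remark 6.1]{SGRL}.

In this article, we ask whether the cutoff can be removed from the theory, how accurate the method can be without it, and what it achieves with it. We assume $q\geq2$ and write $\varphi_q\in(1,2)$ for the positive root of $x^q=x^{q-1}+\dots+x+1$. Thus $\varphi_2$ is the golden ratio. \medskip

\textbf{Divergence and Optimal Accuracy without the Cutoff.}
In Section~\ref{sec:poly}, we show that the degrees of the polynomials grow exactly like $\varphi_q^r$, which sharpens the bound $2^r-1$ of~\cite[Theorem 5.4]{SGRL}. In Section~\ref{sec:without}, we show that this constant also determines the best accuracy of $\oP_r$. Our main result, proved in Theorems~\ref{thm:diverge} and~\ref{thm:floor}, is as follows.

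\begin{theorem}[Informal]\label{thm:i1}
Consider a signature coordinate that does not involve time alone. For each $T>0$ and almost every $\theta$, this coordinate of $\oP_r(\theta)$ has size $\exp(\Theta(r\varphi_q^r))$ as $r\to\infty$. For almost every $\theta$, its uniform distance on $[0,T]$ from the restricted expected signature $\E[\bY\chi_{E_\xi}]$, minimized over all depths $r$, is
\begin{equation}\label{eq:introfloor}
\exp\Big(-(1+o(1))\frac{\log^2(1/T)}{2\log\varphi_q}\Big)\qquad\text{as }T\to0 .
\end{equation}
\end{theorem}

The discarded event has probability at most $Ce^{-c/T}$, so omitting the cutoff costs far more than this probability suggests. The phenomenon also occurs for equations whose solutions are bounded. For one of them, Theorem~\ref{thm:tanh} describes the estimator itself.

\begin{theorem}[Informal]
Let $q=2$ and $dY=\theta(1-Y^2)\circ dW$, so that $Y=\tanh(\theta W)$. Without the cutoff, every real solution of the matching equation for the second moment at depth $r\ge2$ satisfies $|\theta|\le C\varphi_2^{-r/2}T^{-1/2}$, whatever the sample. With infinitely many samples and the best depth, the worst-case bias over true parameters in $(0,1]$ is~\eqref{eq:introfloor}.
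\end{theorem}

So the consistency theorem is false without the cutoff, on every time horizon. These statements are asymptotic. They do not conflict with the theorems of~\cite{SGRL}, or with the experiments there, which use $r=3$.

The closest earlier result that we know is the divergence of moments of the Euler scheme for superlinear coefficients, due to Hutzenthaler, Jentzen and Kloeden~\cite{HJK}. The underlying mechanism, doubly exponential growth on a rare event, is theirs. Here we must also exclude cancellation in signed moments, and locate the depth at which the rare event takes over. Expansions truncated by signature level~\cite{ABPR} and linear equations for the expected signature~\cite{CST,CPS} lead to different approximations, to which our lower bounds do not apply. \medskip

\textbf{Sharp Rates and Non-observability with the Cutoff.}
In Sections~\ref{sec:with} and~\ref{sec:hidden}, we turn to the version analyzed in~\cite{SGRL}; see Theorems~\ref{thm:rate} and~\ref{thm:hidden}.

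\begin{theorem}[Informal]
With the cutoff and $T\le1$, the error of $P_r$ is at most $(C/r)^{r/2}$. For a certain linear equation it is at least $(c/r)^{r/2}$ for infinitely many $r$. Moreover, there is a three-parameter model in which, for small $T$, the Jacobian condition holds at a point lying on a curve of parameters that all give the same law of $Y$.
\end{theorem}

By the last statement, no procedure based on the trajectories alone can in general reproduce what the cutoff does. Factorial upper bounds are classical for Lipschitz SDEs. See~\cite{WHLY} for recent extensions, and~\cite{HKN} for sharpness in the case of backward SDEs. Our lower bound holds for expectations restricted to an arbitrary event of positive probability. It uses the hyperbolic development of~\cite{HL}, which was applied to Brownian motion in~\cite{BG}.

Notation is collected in Appendix~\ref{app:notation}, and the lemmas and propositions are proved in Appendix~\ref{app:proofs}.

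\section{Preliminaries}

\subsection{Signature SDEs and Picard Iterations}
Fix $m,n\ge1$, $q\ge2$ and $p\in(2,3)$, and write $\varphi=\varphi_q$. Let $W$ be an $n$-dimensional Brownian motion, let $X=(t,W)$ have coordinates indexed by $[n]_0=\{0,\dots,n\}$, and let $\bX^J$ be its iterated Stratonovich integrals. Tensor powers carry Euclidean norms. The letters $c,C$ denote positive constants that may change from line to line.

Let $\cW$ be the set of words of length at most $q$ in $[m]_0$. The parameter space $\Theta$ consists of the real arrays $\theta=(\theta_{i,j}^K)$ with $1\le i\le m$, $j\in[n]_0$ and $K\in\cW$. We set $\theta_{0,0}^\emptyset=1$ and all other $\theta^K_{0,j}=0$, so that $Y^0_t=t$. Equation~\eqref{eq:intro} then reads
\[
dY^i_t=\sum_{j=0}^n\langle\theta_{i,j},\bY_t\rangle\circ dX^j_t,\qquad Y_0=0,\qquad \langle\theta_{i,j},\bY_t\rangle=\sum_{K\in\cW}\theta_{i,j}^K\bY^K_t .
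\]
The Picard iterates of~\cite{SGRL} are given by $\bY(r)^\emptyset=1$, by $\bY(0)^I=0$ for $I\ne\emptyset$, and by
\begin{equation}\label{eq:picard}
\bY(r+1)_t^{(I,i)}=\sum_{j=0}^n\int_0^t\bY(r)^I_s\,\langle\theta_{i,j},\bY(r)_s\rangle\circ dX^j_s .
\end{equation}
The cutoff event is $E_\xi(T)=\{\|\bX\|_{[0,T]}<\xi\}$, where
\[
\|\bX\|_{[0,T]}=\max_{k=1,2}\ \sup_{0=t_0<\dots<t_l=T}\Big(\sum_i\|\bX^k_{t_{i-1},t_i}\|^{p/k}\Big)^{1/p}
\]
and $\bX^k$ denotes the level $k$ component.

\begin{theorem}[{\cite[Theorem 3.9, Proposition 4.1, Theorem 5.4]{SGRL}}]\label{thm:source}
There are functions $\mathcal N,\mathcal M>0$, independent of $T$ and with $\mathcal N$ non-increasing, such that the following holds when $\xi\le\mathcal N(\|\theta\|)$. Almost surely on $E_\xi(T)$, the solution exists on $[0,T]$, and for all $t\le T$ we have $\|\bY(r)_t\|<\mathcal M(\|\theta\|)$ for every $r$ and $\bY(r)_t\to\bY_t$.
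\end{theorem}

We call such a $\xi>0$ \emph{admissible} for $\theta$. For a nonempty word $I\in\cW$, we write
\[
P^I(\theta,T)=\E[\bY^I_T\chi_{E_\xi(T)}],\qquad P_r^I(\theta,T)=\E[\bY(r)^I_T\chi_{E_\xi(T)}],\qquad \oP_r^I(\theta,T)=\E[\bY(r)^I_T].
\]
The word $I$ is \emph{spatial} if it has a nonzero letter. Coordinates of $\bY$ at other words do not depend on~$\theta$.

\subsection{The Brownian Rough Path}
We use Fawcett's formula~\cite{LV}. If $J$ is a concatenation of $h$ blocks, of which $l$ have the form $(j,j)$ with $j\ne0$ and the rest equal $(0)$, then
\begin{equation}\label{eq:fawcett}
\E[\bX^J_t]=2^{-l}\,t^h/h! .
\end{equation}
For all other words the expectation is zero.

The variable $\|\bX\|_{[0,1]}$ has a Gaussian tail~\cite[Section 9.4, Chapter 13]{FV}. By scaling, $\|\bX\|_{[0,t]}$ is stochastically dominated by $\sqrt t\,\|\bX\|_{[0,1]}$ for $t\le1$. Hence, for fixed $\xi$,
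\begin{equation}\label{eq:tail}
\PP(E_\xi(t)^c)\le Ce^{-c/t}\qquad(0<t\le1).
\end{equation}
We also use Schilder's theorem for rough paths~\cite{LQZ,FV}. As $\rho\to\infty$, the lifts of $W/\rho$ on $[0,1]$ satisfy a large deviation principle in $p$-variation with speed $\rho^2$. The rate function is good, equals $\frac12\int_0^1|\dot h|^2$ at the lift of a Cameron--Martin path $h$, and is infinite elsewhere.

\subsection{Polynomial Inequalities}
If $f(t)=\sum_{h\le D}f_ht^h$, then
\begin{equation}\label{eq:coef}
|f_h|\,T^h\le7^D\max_{[0,T]}|f| .
\end{equation}
Indeed, the Bernstein--Walsh inequality bounds $|f|$ by $(3+\sqrt{10})^D\max_{[0,T]}|f|$ on the circle $|z|=T$, and Cauchy's estimate applies.

The Remez inequality of Brudnyi and Ganzburg~\cite{BrG} states that
\[
\sup_B|f|\le(4d|B|/|S|)^k\sup_S|f|
\]
for a polynomial $f$ of degree at most $k$, a convex body $B\subset\R^d$, and a subset $S\subset B$ of positive measure. It carries lower bounds from one parameter to almost all parameters.

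\begin{lemma}\label{lem:remez}
Let $f_r$ be polynomials on $\R^d$ of degrees at most $k_r\ge1$, all nonzero at a point $\theta_*$. For almost every $\theta$, all $f_r(\theta)$ are nonzero, and $|f_r(\theta)|\ge r^{-2k_r}|f_r(\theta_*)|$ for all large $r$.
\end{lemma}

\section{Degrees and Coefficients of the Picard Polynomials}\label{sec:poly}

Let $y^i_r=\bY(r)^{(i)}$, with $y_r=0$ for $r\le0$. Unfolding~\eqref{eq:picard} gives
\begin{equation}\label{eq:delay}
\bY(r)_t^{(i_1,\dots,i_\ell)}=\int_{0<t_1<\dots<t_\ell<t}\circ dy^{i_1}_{r-\ell+1}(t_1)\cdots\circ dy_r^{i_\ell}(t_\ell).
\end{equation}
Each letter is read from a different iterate, and this is the source of the Fibonacci numbers. Put $\delta_r=0$ for $r\le0$, and for $r\ge0$ put
\[
D_r=\delta_r+\dots+\delta_{r-q+1},\qquad \delta_{r+1}=1+D_r .
\]
The positive sequence $\delta_r+1/(q-1)$ obeys the $q$-step Fibonacci recursion. Therefore $c\varphi^r\le\delta_r\le D_r\le C\varphi^r$ for $r\geq1$.

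\begin{proposition}\label{prop:poly}
For every nonempty $I\in\cW$, we have $\oP^I_r(\theta,t)=\sum_{h=1}^{D_r}a_{r,h}(\theta)t^h$, where $a_{r,h}$ is a polynomial of degree at most $\min(2h,D_r)$. Set $a_{r,h}=0$ for $h>D_r$.
\begin{enumerate}
\item The polynomial $a_{r+1,h}-a_{r,h}$ has nonnegative coefficients, and it vanishes if $r\ge2h$.
\item There is $\Lambda=\Lambda(\theta)\ge4$ such that $|a_{r,h}(\theta)|\le(\Lambda h)^h$ for all $r,h$, and such that $\|\bY(r)^I_t\|_{L^2}\le1$ whenever $\Lambda D_rt\le1/4$.
\item If $I=(i)$ with $i\neq0$, $r\ge1$ and $T>0$, then $\oP_r^I(\cdot,T)$ has degree exactly $\delta_r$ on $\Theta$. So does $P^I_r(\cdot,T)$ if $\PP(E_\xi(T))>0$.
\end{enumerate}
\end{proposition}

Part (1) shows that there is no cancellation at a parameter with nonnegative entries. Our generic results hold on any model that contains a suitable parameter of this kind.

\begin{definition}
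A parameter $\theta_*$ is \emph{positive} if its entries are nonnegative and $(\theta_*)^K_{i,1}>0$ for all $1\le i\le m$ and all $K=\emptyset,(1),(1,1),\dots$ in $\cW$. An affine subspace $\Theta'\subset\Theta$ of dimension at least one is \emph{rich} if it contains a positive parameter. We equip $\Theta'$ with its Lebesgue measure.
\end{definition}

\begin{example}\label{ex:bounded}
The full space $\Theta$ is rich. So is the space of scalar equations $dY=a(Y)dt+b(Y)\circ dW$ with polynomials $a,b$ of degree at most $q$. If $(a,b)$ is near $(-y,1-y^2)$, then $b$ has zeros near $\pm1$ at which $a$ points inward, and the solution stays between them. This model therefore contains an open set of equations with bounded solutions.
\end{example}

We need lower bounds for two coefficients. One has low order and is not yet correct at depth $r$. The other has order comparable to the degree.

\begin{lemma}\label{lem:lower}
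Let $\theta_*$ be positive and $I$ spatial.
\begin{enumerate}
\item There are integers $1\le h_r\le r/2+q$ such that $b_r\coloneqq a_{r+2q,h_r}-a_{r,h_r}$ satisfies, at $\theta=\theta_*$,
\begin{equation}\label{eq:head}
|b_r(\theta)|\ge(r+2)^{-C(r+2)}\qquad\text{for all }r\ge0 .
\end{equation}
\item For large $r$, there are integers $c\varphi^r\le H_r\le D_r$ with $a_{r,H_r}(\theta_*)\ge(cH_r)^{H_r}$.
\end{enumerate}
\end{lemma}

\section{The Rate of Convergence with the Cutoff}\label{sec:with}

In this section, we improve the exponential rate of~\cite{SGRL} as far as possible. The upper bound is also needed in Section~\ref{sec:without}. For the lower bound we take $m=3$, $n=2$, a scalar parameter $\theta$, and the equation of hyperbolic Brownian motion,
\begin{equation}\label{eq:hyp}
dY^j=\theta(1+Y^3)\circ dW^j\quad(j=1,2),\qquad dY^3=\theta Y^1\circ dW^1+\theta Y^2\circ dW^2 .
\end{equation}

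\begin{theorem}\label{thm:rate}\leavevmode
\begin{enumerate}
\item For every $\theta\in\Theta$ there is $C$ such that, for admissible $\xi$, nonempty $I\in\cW$, $r\ge0$ and $T\le1$,
\[
|P_r^I(\theta,T)-P^I(\theta,T)|\le\Big(\frac{CT}{r+1}\Big)^{(r+1)/2}.
\]
\item Consider~\eqref{eq:hyp} with $\theta_0\ne0$, $T>0$ and $I=(3)$. Define $P$ and $P_r$ using any event $E$ of positive probability as the cutoff. Then, for infinitely many $r$,
\[
|P_r^I(\theta_0,T)-P^I(\theta_0,T)|\ge\frac12\Big(\frac{\theta_0^2T}{r+1}\Big)^{(r+1)/2}.
\]
For these $r$, every real solution of $P^I_r(\theta,T)=P^I(\theta_0,T)$ has $|\theta-\theta_0|\ge(c/r)^{r/2}$, where $c>0$ does not depend on $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\tau$ be the infimum over $r$ of the first time at which $\|\bY(r)\|\geq\mathcal M(\|\theta\|)$. This is a stopping time for the usual Brownian filtration, and $\tau\ge T$ on $E_\xi(T)$. Write~\eqref{eq:picard} as $d\bY(r+1)=\sum_jV_j(\bY(r))\circ dX^j$ with polynomial maps $V_j$. For $r\ge1$, its It\^o form is
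\[
d\bY(r+1)=\sum_{j\ge1}V_j(\bY(r))\,dW^j+\Big(V_0(\bY(r))+\tfrac12\sum_{j\ge1}DV_j(\bY(r))V_j(\bY(r-1))\Big)dt .
\]
These coefficients are bounded and Lipschitz on the ball in which all iterates remain until $\tau$. Let $e_r(t)=\|\bY(r)_{t\wedge\tau}-\bY(r-1)_{t\wedge\tau}\|_{L^2}$. For $t\le1$, It\^o's isometry gives a constant $A$ with $e_1(t)\le A\sqrt t$, $e_2(t)\le At$, and
\[
e_{r+1}(t)\le A\Big(\int_0^te_r(s)^2\,ds\Big)^{1/2}+A\int_0^te_{r-1}(s)\,ds\qquad(r\ge2).
\]
If $e_k(s)\le B^ks^{k/2}/\sqrt{k!}$ for $k=r-1,r$, then the right side is at most
\[
A(B^r+2B^{r-1})\,t^{(r+1)/2}/\sqrt{(r+1)!}.
\]
So the bound on $e_k$ holds for all $k$ when $B$ is large. By Theorem~\ref{thm:source}, $|P_r^I-P^I|\le\sum_{k>r}e_k(T)$, and (1) follows.

(2) The equation is affine in $Y$, so $y^3_r(T)=\sum_{k\le r}\theta^k\zeta_k$, where $\zeta_k$ does not depend on $\theta$ and $\|\zeta_k\|_{L^2}\le C^k/\sqrt{k!}$. The series converges to $Y^3_T$. Thus $g(\theta)=P^I(\theta,T)=\sum_kg_k\theta^k$ is entire, and the $P_r^I$ are its partial sums.

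The process $Z=1+Y^3$ satisfies $Z^2=1+(Y^1)^2+(Y^2)^2$, so $Z\ge1$. It\^o's formula gives
\[
d\log Z=dM+\theta^2\Big(1-\frac{Z^2-1}{2Z^2}\Big)dt,
\]
where $M$ is a martingale with $\langle M\rangle_T\le\theta^2T$. The drift is at least $\theta^2/2$, so Chebyshev's inequality yields
\[
g(\theta)\ge\Big(\PP(E)-\frac{16}{\theta^2T}\Big)\big(e^{\theta^2T/4}-1\big)\qquad(\theta\in\R\setminus\{0\}).
\]
If $|g_k|\le(T/k)^{k/2}$ for all large $k$, the formula for the type of an entire function would give $\log|g(\theta)|\le(T/(2e)+o(1))\theta^2$ as $\theta\to\infty$. This is impossible, since $2e>4$. Hence $|g_k\theta_0^k|\ge(\theta_0^2T/k)^{k/2}$ for infinitely many $k$. For each large such $k$, the claimed inequality holds at $r=k-1$ or at $r=k$. The last assertion follows because the partial sums are uniformly Lipschitz on $[\theta_0-1,\theta_0+1]$.
\end{proof}

The function $g$ in this proof is entire and nonconstant. The example therefore satisfies the Jacobian condition of~\cite{SGRL} at all but isolated values of $\theta_0$.

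\section{Matching without the Cutoff}\label{sec:without}

\subsection{Divergence}
We first fix the horizon and let the depth grow.

\begin{theorem}\label{thm:diverge}
Let $\Theta'$ be rich, $I\in\cW$ spatial, and $T>0$. For almost every $\theta\in\Theta'$ there are $c,C>0$ such that, for all large $r$,
\[
\exp(c\,r\varphi^r)\le|\oP^I_r(\theta,T)|\le\exp(C\,r\varphi^r).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:poly} gives $|\oP_r^I|\le\sum_{h\le D_r}(\Lambda hT)^h$, which proves the upper bound. At a positive $\theta_*\in\Theta'$ all $a_{r,h}$ are nonnegative, so $\oP_r^I(\theta_*,T)\ge(cH_rT)^{H_r}$ for large $r$ by Lemma~\ref{lem:lower}. By Lemma~\ref{lem:remez}, for almost every $\theta$ and all large $r$,
\[
\log|\oP_r^I(\theta,T)|\ge H_r\log(cH_rT)-2D_r\log r .
\]
The first term is at least $c\,r\varphi^r$, and the second is $O(\varphi^r\log r)$.
\end{proof}

\begin{remark}
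It follows that no continuous choice of solutions is uniformly consistent on a closed ball $B\subset\Theta'$. More precisely, let $z:B\to\R$ be bounded. There are no continuous maps $\hat\theta_r:B\to\Theta'$ that converge uniformly to the identity and satisfy $\oP^I_r(\hat\theta_r(\theta),T)=z(\theta)$. By Brouwer's theorem, their images would eventually contain the concentric ball of half the radius, and $\oP_r^I$ would stay bounded there.
\end{remark}

\subsection{The Best Possible Accuracy}
A divergent sequence can still be useful if it is stopped at the right place. For $\theta\in\Theta$, an admissible $\xi$, and a nonempty word $I\in\cW$, define
\[
\cE_r(\theta,T)=\sup_{0<t\le T}|\oP^I_r(\theta,t)-P^I(\theta,t)|,\qquad L=\log(1/T),\qquad\Phi(T)=\frac{L^2}{2\log\varphi}.
\]
We compare with $P^I$ because it is defined even when the solution can explode. If the solution does not explode and $\sup_{t\le1}\E[(\bY_t^I)^2]<\infty$, then $|P^I(\theta,t)-\E[\bY^I_t]|\le Ce^{-c/t}$ by~\eqref{eq:tail}. In that case the next theorem also holds with $\E[\bY_t^I]$ in place of $P^I$.

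\begin{theorem}\label{thm:floor}
Let $r(T)$ be the largest $r$ with $\Lambda D_rT\le1/16$, so that $r(T)=L/\log\varphi+O(1)$.
\begin{enumerate}
\item For every $\theta\in\Theta$, admissible $\xi$ and nonempty $I\in\cW$, we have $\cE_{r(T)}(\theta,T)\le e^{-(1+o(1))\Phi(T)}$ as $T\to0$.
\item Let $\Theta'$ be rich and $I$ spatial. For almost every $\theta\in\Theta'$ and every admissible $\xi$,
\[
\inf_{r\ge0}\cE_r(\theta,T)=e^{-(1+o(1))\Phi(T)}\qquad\text{as }T\to0 .
\]
\end{enumerate}
\end{theorem}

Near the depth $r(T)$, the truncation error could cancel against the contribution of large noise. The following lemma separates the two by passing to a slightly shorter interval. This is why $\cE_r$ contains a supremum, and we claim no such lower bound at an individual time.

\begin{lemma}\label{lem:small}
Suppose that~\eqref{eq:head} holds at $\theta$ for some $C$ and some integers $1\le h_r\le r/2+q$. Fix $\eta\in(0,1)$ and let $S=T^{1+3\eta}$. As $T\to0$, uniformly over $r\le(1+\eta)L/\log\varphi$,
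\[
\cE_r(\theta,S)\ge\exp\big(-((1+\eta)(1+3\eta)+o(1))\,\Phi(T)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
We have $\oP^I_r-P^I_r=\E[\bY(r)^I_t\chi_{E_\xi(t)^c}]$. The Cauchy--Schwarz inequality, Proposition~\ref{prop:poly}(2), \eqref{eq:tail} and Theorem~\ref{thm:rate}(1) give
\begin{equation}\label{eq:good}
|\oP^I_r(\theta,t)-P^I(\theta,t)|\le(Ct)^{(r+1)/2}+Ce^{-c/t}\qquad\text{if }t\le1\text{ and }\Lambda D_rt\le1/4 .
\end{equation}
At $r=r(T)$ and $t\leq T$, the right side is at most $e^{-\Phi(T)+O(L)}$. This proves (1).

For (2), apply Lemma~\ref{lem:remez} to the polynomials $b_r$ and $a_{r,H_r}$ of Lemma~\ref{lem:lower}. Their degrees are at most $2h_r$ and $2H_r$. For almost every $\theta\in\Theta'$, we obtain~\eqref{eq:head} with a constant depending on $\theta$, and also
\[
|a_{r,H_r}(\theta)|\ge(cH_rr^{-4})^{H_r}\qquad\text{for all large }r .
\]
Fix such a $\theta$ and $\eta\in(0,1)$. Since $\cE_r(\theta,T)\geq\cE_r(\theta,S)$, Lemma~\ref{lem:small} covers all $r\le(1+\eta)L/\log\varphi$.

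For larger $r$ we have $T\ge\varphi^{-r/(1+\eta)}$, and hence $H_rT\ge c\varphi^{\eta r/2}$. By~\eqref{eq:coef} and $D_r\le CH_r$,
\[
\sup_{t\le T}|\oP^I_r(\theta,t)|\ge7^{-D_r}(cH_rTr^{-4})^{H_r}\ge(c'r^{-4}\varphi^{\eta r/2})^{H_r}.
\]
This tends to infinity with $r$, while $|P^I|\le\mathcal M(\|\theta\|)$. So $\cE_r(\theta,T)\ge1$ for all these $r$ once $T$ is small. Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Inconsistency for a Bounded Diffusion}
Divergent polynomials might still have roots near the true parameter. We now rule this out for an explicit equation. Let $m=n=1$ and $q=2$, and consider
\begin{equation}\label{eq:tanh}
dY_t=\theta\big(1-2\bY_t^{(1,1)}\big)\circ dW_t,\qquad\text{whose solution is }Y_t=\tanh(\theta W_t).
\end{equation}
By the symmetry $W\mapsto-W$, the only word in $\cW$ whose expectation depends on $\theta$ is $(1,1)$. This expectation is $G(\theta^2T)$, where $G(s)=\frac12\E[\tanh^2W_s]$. It has positive derivative in $\theta>0$. With a cutoff event $E$, which may be the whole sample space, the matching equation is
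\begin{equation}\label{eq:match}
\E\big[\bY(r)_T^{(1,1)}\chi_E\big]=z ,
\end{equation}
where the empirical mean $z$ always lies in $[0,1/2]$.

Without a cutoff, the left side is $G_r(\theta^2T)$ for a polynomial $G_r$. We define the worst-case bias by
\[
\beta_r(T)=\sup_{0<\theta_0\le1}\ \inf\{|\theta-\theta_0|:\theta\in\R,\ G_r(\theta^2T)=G(\theta_0^2T)\},
\]
with $\inf\emptyset=\infty$. This grants the method infinitely many samples and the solution closest to the truth. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

\begin{theorem}\label{thm:tanh}
Consider~\eqref{eq:tanh}.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for all $T>0$, $r\ge2$, $z\in[0,1/2]$ and all events $E$, every real solution of~\eqref{eq:match} satisfies
\[
|\theta|\,\|W_T\chi_E\|_{L^{F_{r+1}}}\le C .
\]
In particular, without a cutoff, $|\theta|\le C'\varphi^{-r/2}T^{-1/2}$ for an absolute constant $C'$.
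\item As $T\to0$, we have $\inf_{r\geq0}\beta_r(T)=e^{-(1+o(1))\Phi(T)}$.
\end{enumerate}
\end{theorem}

Letting $r\to\infty$ in (1) shows that a fixed event $E$ can make the method consistent at $\theta_0$ only if $|\theta_0W_T|\le C$ almost surely on $E$. Every successful cutoff must therefore bound the noise.

The proof uses a growth property that survives multiplication and integration.

\begin{definition}
Let $R\ge1$ and $k\ge1$. A real polynomial is \emph{$(R,k)$-steep} if it equals $\pm f$, where $f(R)\ge\max(1,\max_{[0,R]}|f|)$ and $f(x)/x^k$ is non-decreasing on $[R,\infty)$.
\end{definition}

Steepness is preserved if $R$ is increased, or if the polynomial is multiplied by a constant of modulus at least one. The product of an $(R,k)$-steep and an $(R,l)$-steep polynomial is $(R,k+l)$-steep.

\begin{lemma}\label{lem:steep}
Let $\lambda_k=(5k(k+1))^{1/(k+1)}$. If $f$ is $(R,k)$-steep and $|a|\le1$, then $a+\int_0^xf$ is $(\lambda_kR,k)$-steep.
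\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
(1) We have $\bY(r)_t^{(1)}=u_r(\theta W_t)$ and $\bY(r)^{(1,1)}_t=v_r(\theta W_t)$, where $u_0=v_0=0$ and, with $w_r=1-2v_r$,
\[
u_{r+1}(x)=\int_0^xw_r,\qquad w_{r+1}(x)=1-2\int_0^xu_rw_r .
\]
Each $u_r$ is odd and each $w_r$ is even. The polynomial $u_2=x$ is $(2,1)$-steep, and $w_2=1-x^2$ is $(2,2)$-steep. Let $R_2=2$ and $R_{r+1}=\lambda_{F_{r+1}}\lambda_{F_{r+2}}R_r$. By Lemma~\ref{lem:steep} and induction, $u_r$ is $(R_r,F_r)$-steep and $w_r$ is $(R_r,F_{r+1})$-steep. Since $\sum_r\log\lambda_{F_r}<\infty$, the number $R=\sup_rR_r$ is finite.

Put $k=F_{r+1}$. For one choice of sign, steepness and evenness give
\[
\pm w_r(x)\ge|w_r(R)|\big((|x|/R)^k-2\big)\qquad\text{for all }x\in\R .
\]
Equation~\eqref{eq:match} says that $\E[w_r(\theta W_T)\chi_E]=\PP(E)-2z$, which lies in $[-1,1]$. As $|w_r(R)|\ge1$, we get $\E[|\theta W_T|^k\chi_E]\le3R^k$. This is the first claim. The second follows from $\|W_T\|_{L^k}\ge c\sqrt{kT}$. \medskip

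(2) We begin by checking~\eqref{eq:head} at $\theta=1$. The polynomials $\tilde u_r(x)=-iu_r(ix)$ and $\tilde v_r(x)=-v_r(ix)$ vanish at zero and satisfy
\[
\tilde u_{r+1}'=1+2\tilde v_r,\qquad \tilde v_{r+1}'=\tilde u_r(1+2\tilde v_r).
\]
Their coefficients are therefore nonnegative and non-decreasing in $r$. Let $\Delta_r=\tilde v_{r+4}-\tilde v_r$. Coefficientwise, $\Delta_{r+2}'\ge\tilde u_{r+5}-\tilde u_{r+1}$, and so $\Delta_{r+2}''\ge\Delta_r$. Also $\Delta_0,\Delta_1\ge x^2/2$ coefficientwise. Hence, for $h_r=\lfloor r/2\rfloor+1$, the coefficient of $x^{2h_r}$ in $\Delta_r$ is at least $1/(2h_r)!$. Taking Gaussian moments gives $|b_r(1)|\ge1/(2^{h_r}h_r!)$, which implies~\eqref{eq:head}.

We record two further estimates. By~\eqref{eq:tail}, $|G(s)-P^{(1,1)}(1,s)|\le Ce^{-c/s}$, so~\eqref{eq:good} and Lemma~\ref{lem:small} apply to $G_r-G$. By Proposition~\ref{prop:poly}(2), if $\Lambda D_rs\le1/4$ then
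\begin{equation}\label{eq:slope}
|G_r'(s)-G_r'(0)|\le s\sum_{h\ge2}h(\Lambda h)^24^{2-h}\le Cs .
\end{equation}
Here $G_r'(0)=1/2$ for $r\ge2$, and $G_0=G_1=0$.

For the upper bound, take $r=r(T)$ with $T$ small. Then $G_r'\ge1/4$ on $[0,4T]$. For $s_0=\theta_0^2T\le T$, the bound~\eqref{eq:good} gives $|G_r(s_0)-G(s_0)|\le\varepsilon s_0$, where
\[
\varepsilon=C(CT)^{(r-1)/2}+Ce^{-c/T}=e^{-(1+o(1))\Phi(T)} .
\]
So $G_r(s)=G(s_0)$ for some $s$ with $|s-s_0|\le4\varepsilon s_0$, and $\theta=\sqrt{s/T}$ satisfies $|\theta-\theta_0|\le4\varepsilon$.

For the lower bound, fix $\eta\in(0,1)$ and let $T$ be small. If $r>(1+\eta)L/\log\varphi$, then (1) gives $|\theta|\le CT^{\eta/2}$ for every solution. Taking $\theta_0=1$ shows that $\beta_r(T)\ge1/2$.

For the remaining $r$, Lemma~\ref{lem:small} provides $s_0\in(0,S]$ with
\[
|G_r(s_0)-G(s_0)|\ge\varepsilon'\coloneqq\exp\big(-((1+\eta)(1+3\eta)+o(1))\Phi(T)\big).
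\]
Let $\theta_0=\sqrt{s_0/T}\le T^{3\eta/2}$, and suppose $G_r(\theta^2T)=G(s_0)$. If $\theta^2T>4S$, then $|\theta-\theta_0|\ge T^{3\eta/2}\ge\varepsilon'$. Otherwise, note that $D_rS\to0$, so $|G_r'|\le1$ on $[0,4S]$ by~\eqref{eq:slope}. Then $\varepsilon'\le T|\theta^2-\theta_0^2|\le|\theta-\theta_0|$. In both cases $\beta_r(T)\ge\varepsilon'$, and we let $\eta\to0$.
\end{proof}

\begin{remark}
The iteration of~\cite{PL} fails on~\eqref{eq:tanh} in the same way. There, the word $(1,1)$ is approximated by $\frac12f_r(\theta W_T)^2$, where $f_0=0$ and $f_{r+1}=\int_0^x(1-f_r^2)$. The polynomial $f_r$ has degree $k=2^r-1$. Its leading coefficient $l_r$ satisfies $|l_{r+1}|=l_r^2/(2^{r+1}-1)$ and $l_1=1$, so $|l_r|\ge c^k$. Projecting on the $k$th Hermite polynomial gives $\E[f_r(\theta W_T)^2]\ge l_r^2(\theta^2T)^kk!$. Hence all real solutions of the matching equation satisfy $|\theta|\le C2^{-r/2}T^{-1/2}$.
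\end{remark}

\section{Non-observability of the Cutoff}\label{sec:hidden}

Since the cutoff cannot be dropped, one might hope to reproduce its effect from the observed trajectories. In this section, we show that this is impossible in general. Let $m=1$ and $n=q=3$. Recalling that $t=\bY_t^{(0)}$ and $t^2=2\bY_t^{(0,0)}$, consider the linear signature SDE
\begin{equation}\label{eq:hidden}
dY_t=(1-\theta_1t^2)\,dW^1_t+\theta_2t\,dW^2_t+\theta_3t^2\,dW^3_t .
\end{equation}
Let $P(\theta)\in\R^3$ consist of the coordinates $P^I(\theta,T)$ for $I=(1,1),(0,1,1),(1,0,1)$.

\begin{theorem}\label{thm:hidden}
Let $\theta(s)=(s,\sqrt{1+2s},\sqrt{1-s^2})$ for $|s|<1/2$, and fix $\xi$ admissible on a neighborhood of $\theta(0)$. All parameters $\theta(s)$ give the same law of $Y$. Nevertheless, for all sufficiently small $T$, the Jacobian of $P$ at $\theta(0)$ is invertible.
\end{theorem}

Here $P_r=P$ for $r\ge5$. By the inverse function theorem and the law of large numbers, the ESMM with the cutoff consistently estimates all three parameters on a neighborhood of $\theta(0)$. No function of the trajectories can be consistent at two different points $\theta(s)$.

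\begin{proof}
Let $\sigma_j(t)$ be the coefficient of $dW^j$ in~\eqref{eq:hidden}. Then
\[
k(u,v)\coloneqq\sum_j\sigma_j(u)\sigma_j(v)=1-\theta_1(v-u)^2+\mu\,uv+\nu\,u^2v^2,
\]
where $\mu=\theta_2^2-2\theta_1$ and $\nu=\theta_1^2+\theta_3^2$. The process $Y$ is a centered Gaussian martingale with variance rate $k(t,t)$. Along $\theta(s)$ this rate equals $1+t^2+t^4$, which proves the first claim. For the second, we use $(\theta_1,\mu,\nu)$ as local coordinates near $\theta(0)$.

For a polynomial $f$, define
\[
Q_f(w)=\sum_{j=1}^3\int_{0<u<v<1}f(u,v)\circ dw^j_u\circ dw^j_v .
\]
Integration by parts shows that $Q_f$ is a continuous quadratic form in the supremum norm. Let $B_u=W_{Tu}/\sqrt T$ and $E=E_\xi(T)$. Then $\E[Q_f(B)]=\frac32\int_0^1f(u,u)\,du$.

The three signature coordinates are $\int_{0<u<v<T}g(u,v)\circ dY_u\circ dY_v$ with $g=1,\,u,\,v-u$. The event $E$ is invariant under permutations and sign changes of the coordinates of $W$. Hence the terms mixing two different coordinates have zero restricted expectation, and the remaining terms depend on $\theta$ only through $k$. After dividing rows and columns by powers of $T$, the Jacobian becomes
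\begin{equation}\label{eq:jac}
\Big(\tfrac13\E[Q_{gf}(B)\chi_E]\Big)_{g,f},\qquad g=1,\,u,\,v-u,\qquad f=-(v-u)^2,\,uv,\,u^2v^2 .
\end{equation}

Put $\rho=\xi/\sqrt T$. We claim that, for every polynomial $f$,
\begin{equation}\label{eq:claim}
\E[Q_f(B)\chi_{E^c}]=\rho^2\,\PP(E^c)\Big(\int_{0<u<v<1}f(u,v)\,du\,dv+o(1)\Big)\qquad\text{as }T\to0 .
\end{equation}
Let $N(\lambda,z)$ be the rough path norm of $(\lambda u,z_u)_{u\le1}$. It is jointly continuous in $\lambda\in\R$ and the rough path $z$~\cite[Section 9.4]{FV}, and $E^c=\{N(T/\xi,B/\rho)\ge1\}$.

Suppose $N(0,h)\ge1$ and $\int|\dot h|^2\le1$. Then $h$ has length at most one, so the second level contributes at most $2^{-1/2}$ to the maximum defining $N(0,h)$. The $p$th power of the first level is at most $\max_{s,t}|h_t-h_s|^{p-1}$. Some increment of $h$ therefore has length one. By the Cauchy--Schwarz inequality, $h$ is a line $u\mapsto ue$ with $|e|=1$.

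For $\eta\in(0,1)$, let $A_\eta$ be the part of $E^c$ on which $B/\rho$ has uniform distance at least $\eta$ from all such lines. Since $T/\xi\to0$, the pair $(T/\xi,B/\rho)$ satisfies Schilder's large deviation principle, with infinite rate when the first component is nonzero. The event $A_\eta$ is given by a closed condition on this pair. The rate function is good, so by the previous paragraph its infimum on this closed set exceeds $1/2$. Thus, for small $T$ and some $c_\eta>0$,
\[
\PP(A_\eta)\le e^{-(1/2+c_\eta)\rho^2},\qquad\text{while}\qquad \PP(E^c)\ge\PP(|B_1|\ge\rho)=e^{-(1/2+o(1))\rho^2}.
\]
The variable $Q_f(B)$ has all moments, so H\"older's inequality gives $\E[(1+|Q_f(B)|)\chi_{A_\eta}]=o(\PP(E^c))$. On $E^c\setminus A_\eta$, continuity gives $Q_f(B)=\rho^2(\int f+O(\eta))$. Letting $\eta\to0$ proves~\eqref{eq:claim}.

Let $\varepsilon=\rho^2\PP(E^c)/3$. It is positive, and it tends to zero by~\eqref{eq:tail}. The entries of~\eqref{eq:jac} equal
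\[
\frac12\int_0^1(gf)(u,u)\,du-\varepsilon\Big(\int_{0<u<v<1}gf+o(1)\Big),
\]
so the matrix is
\[
\begin{pmatrix}
O(\varepsilon)&\frac16+O(\varepsilon)&\frac1{10}+O(\varepsilon)\\[2pt]
O(\varepsilon)&\frac18+O(\varepsilon)&\frac1{12}+O(\varepsilon)\\[2pt]
\frac{\varepsilon}{20}+o(\varepsilon)&O(\varepsilon)&O(\varepsilon)
\end{pmatrix}.
\]
Its determinant is $\varepsilon/14400+o(\varepsilon)$, which is nonzero for small $T$.
\end{proof}

\appendix

\section{Notation and Conventions}\label{app:notation}
\begin{center}\small
\begin{tabular}{cl}
\toprule
Symbol & Description\\ \midrule
$m,n$ & dimensions of the solution and the noise, without time\\
$q,r,T$ & signature order, Picard depth, time horizon\\
$\varphi=\varphi_q$ & positive root of $x^q=x^{q-1}+\dots+1$\\
$E_\xi(T)$ & event that the driving rough path has norm below $\xi$\\
$P^I,P^I_r$ & expectations of the solution and the iterate, with the cutoff\\
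$\oP_r^I,\ a_{r,h}$ & expectation of the iterate without the cutoff, and its coefficient of $t^h$\\
$\delta_r,D_r$ & degree at level one, and degree bound at all levels\\
$\cE_r,\beta_r$ & uniform error of $\oP_r^I$, and worst-case bias for~\eqref{eq:tanh}\\
$L,\Phi(T)$ & $\log(1/T)$ and $L^2/(2\log\varphi)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Lemmas and Propositions}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:remez}]
Let $B$ be a ball containing $\theta_*$. By the Remez inequality, the part of $B$ on which $|f_r|<r^{-2k_r}\sup_B|f_r|$ has measure at most $4d|B|/r^2$. Apply the Borel--Cantelli lemma and exhaust $\R^d$ by balls. The zero set of each $f_r$ is null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
As in~\cite[Theorem 5.4]{SGRL}, expanding the products in~\eqref{eq:picard} by the shuffle identity gives $\bY(r)^I=\sum_J\alpha^I_{r,J}(\theta)\bX^J$. Each integration adds one letter and at most one factor of $\theta$, so $\deg\alpha_{r,J}^I\le|J|$. By~\eqref{eq:delay} and induction, $y_r$ involves only words of length at most $\delta_r$, and $\bY(r)$ only words of length at most $D_r$. By~\eqref{eq:fawcett}, $a_{r,h}$ is a combination of the $\alpha_{r,J}^I$ with $h\le|J|\le2h$, with weights in $[0,1/h!]$ that do not depend on $r$. This proves the first assertion.

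(1) The recursion has nonnegative coefficients, and so does $\alpha_{1,J}^I-\alpha_{0,J}^I$. The identity $ab-a'b'=(a-a')b+a'(b-b')$ and induction show the same for $\alpha^I_{r+1,J}-\alpha^I_{r,J}$. The coefficient of $J$ at depth $r+1$ depends only on coefficients of shorter words at depth $r$. By induction on $|J|$, it follows that $\alpha_{r,J}^I$ is constant in $r\ge|J|$.

(2) We use Cauchy's method of majorants. Let $\lambda=\max_{0\le i\le m}\sum_{j,K}|\theta_{i,j}^K|\ge1$, and set
\[
g^I_r(x)=\sum_J|\alpha^I_{r,J}|\,x^{|J|}/|J|! .
\]
A shuffle of words of lengths $k$ and $l$ has $\binom{k+l}{k}$ terms. Therefore, coefficientwise,
\[
g_{r+1}^{(I,i)}\le\sum_{j,K}|\theta^K_{i,j}|\int_0^xg_r^Ig_r^K .
\]
By induction, all $g_r^I$ are dominated by $1/(1-\lambda x)$. That is, $\sum_{|J|=k}|\alpha^I_{r,J}|\le\lambda^kk!$. With $\Lambda=4\lambda^2$, we obtain
\[
|a_{r,h}|\le(h+1)\lambda^{2h}(2h)!/h!\le(\Lambda h)^h .
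\]
For $|J|=k$ and $t\le1$, the shuffle identity and~\eqref{eq:fawcett} give $\E[(\bX_t^J)^2]\le4^kt^k/k!$; compare~\cite[Proposition 2.6]{ABPR}. So the words of length $k$ contribute at most $(\Lambda kt)^{k/2}$ to $\|\bY(r)_t^I\|_{L^2}$. If $r\ge1$ and $\Lambda D_rt\le1/4$, then $t\le1$ and the total is at most $\sum_{k\ge1}2^{-k}=1$. The case $r=0$ is trivial.

(3) Define polynomials by $f_r=0$ for $r\le0$ and, for $r\ge0$,
\begin{equation}\label{eq:f}
f_{r+1}(0)=0,\qquad f_{r+1}'(x)=1+\sum_{\ell=1}^q\int_{0<x_1<\dots<x_\ell<x}df_{r-\ell+1}(x_1)\cdots df_r(x_\ell).
\end{equation}
Their coefficients are nonnegative, so $\deg f_r=\delta_r$ for $r\geq1$. Take $\theta^K_{i,0}=\kappa$ for all $i\ge1$ and all $K=\emptyset,(1),(1,1),\dots$, and let the other entries vanish. Then $y_r^i(T)=f_r(\kappa T)$ is deterministic and has degree $\delta_r$ in $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
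By Proposition~\ref{prop:poly}(1), both quantities are non-decreasing in each entry of a nonnegative parameter. We may therefore replace $\theta_*$ by a smaller one. We keep only the entries $\theta^K_{i,1}=\kappa$ for $i\ge1$, with a small $\kappa\in(0,1]$. In part (1) we let $K=\emptyset,(1)$, and in part (2) we let $K$ be any word of ones in $\cW$, including $\emptyset$.

In both cases $y^i_s=f_s(\kappa W^1)$ for $i\ge1$, where $f_s=\sum_kf_{s,k}x^k$. In part (1), $f_s=\sum_{k=1}^sx^k/k!$. In part (2), $f_s$ is given by~\eqref{eq:f}.

Let $I=(i_1,\dots,i_\ell)$, let $z$ be its number of zero letters, and let $a$ range over the other positions. For $r\ge\ell$, formula~\eqref{eq:delay} gives
\[
\bY(r)^I=\sum_{(k_a)}\Big(\prod_af_{r-\ell+a,k_a}\,\kappa^{k_a}k_a!\Big)Z_{(k_a)} .
\]
Here $Z_{(k_a)}$ is the iterated integral whose integrator is $(W^1)^{k_a}/k_a!$ at position $a$ and $t$ at the zero letters. By the shuffle identity, it is a sum of coordinates $\bX^J$. One of these words $J$ is obtained from $I$ by replacing each letter $i_a$ with $k_a$ ones.

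Suppose all $k_a$ are even. Let $k$ be their sum and $h=k/2+z$. By~\eqref{eq:fawcett}, this term contributes at least
\begin{equation}\label{eq:contribution}
\frac{(\kappa^2/2)^{k/2}}{h!}\prod_af_{r-\ell+a,k_a}\,k_a!
\end{equation}
to $a_{r,h}$. All contributions are nonnegative and non-decreasing in $r$.

(1) Let one $k_a$ be the even element of $\{r+1,r+2\}$, and let the others equal $2$. Then $h_r\coloneqq h\le r/2+q$. This term is present at depth $r+2q$ and absent at depth $r$. (If $r<\ell$, then $\bY(r)^I=0$.) Hence $b_r\ge(\kappa^2/2)^{h_r}/h_r!$, which gives~\eqref{eq:head}.

(2) Let $\gamma_s=\min(1,f_{s,\delta_s},f_{s,\delta_s-1})$ for $s\ge2$, and $\gamma_s=1$ for $s\le1$. As $f_2=x+x^2/2$, we have $\gamma_2=1/2$.

For $s\ge2$, consider the term $\ell=\min(q,s)$ in the formula~\eqref{eq:f} for $f_{s+1}$. Keep the leading monomial of each factor, or do so for all factors but the last, where we keep the monomial of degree $\delta_s-1$. These choices contribute to the two top coefficients of $f_{s+1}$. Each of the at most $q+1$ integrations divides by at most $\delta_{s+1}$, so
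\[
\gamma_{s+1}\ge\delta_{s+1}^{-q-1}\,\gamma_s\cdots\gamma_{s-q+1}.
\]
Since $\sum_{j=1}^q\varphi^{-j}=1$, the numbers $x_s=\varphi^{-s}\log(1/\gamma_s)$ satisfy $x_{s+1}\le\max_{j\le s}x_j+Cs\varphi^{-s}$. They are therefore bounded, and $\gamma_s\ge e^{-C\varphi^s}$.

For large $r$, let $k_a$ be the even element of $\{\delta_{r-\ell+a}-1,\delta_{r-\ell+a}\}$, and put $H_r=h$. Then $c\varphi^r\le H_r\le C\varphi^r$ and $k\ge2H_r-2q$. Using $\prod_ak_a!\ge k!/q^k$ in~\eqref{eq:contribution}, we find
\[
a_{r,H_r}\ge e^{-C\varphi^r}k!/H_r!\ge e^{-C\varphi^r}H_r^{H_r-2q}\ge(cH_r)^{H_r}.
\]
In particular this coefficient is nonzero, so $H_r\le D_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
We compare depth $r$ with the larger depth $r'=\lceil(1+2\eta)L/\log\varphi\rceil$. We have $D_{r'}S\le CT^\eta\to0$. The estimate~\eqref{eq:good}, whose proof does not use this lemma, gives
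\[
\cE_{r'}(\theta,S)\le e^{O(L)}S^{r'/2}.
\]

Write $\oP_{r'}^I(\theta,t)-\oP^I_r(\theta,t)=f(t)+g(t)$, where $f$ collects the powers of $t$ up to $r'$. For small $T$ we have $r'\ge r+2q\ge2h_r$. By Proposition~\ref{prop:poly}(1), the coefficient of $t^{h_r}$ in $f$ is then $b_r(\theta)$. From~\eqref{eq:coef} and~\eqref{eq:head},
\[
\max_{[0,S]}|f|\ge7^{-r'}|b_r(\theta)|S^{h_r}\ge e^{-O(L\log L)}S^{r/2}.
\]
For $h<D_{r'}$, the ratio of consecutive terms of $(\Lambda hS)^h$ is at most $e\Lambda D_{r'}S$, which is below $1/2$ for small $T$. By Proposition~\ref{prop:poly}(2),
\[
\max_{[0,S]}|g|\le2\sum_{h=r'+1}^{D_{r'}}(\Lambda hS)^h\le4\big(\Lambda(r'+1)S\big)^{r'+1}\le S^{r'/2}.
\]
Since $r'-r\ge\eta L/\log\varphi$, we have $S^{r'/2}\le e^{-c\eta L^2}S^{r/2}$. The triangle inequality now gives
\[
\cE_r(\theta,S)\ge\max_{[0,S]}|f|-\max_{[0,S]}|g|-\cE_{r'}(\theta,S)\ge e^{-O(L\log L)}S^{r/2}.
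\]
Finally, $S^{r/2}\ge e^{-(1+\eta)(1+3\eta)\Phi(T)}$ and $L\log L=o(\Phi(T))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
We may assume $f(R)>0$. Let $Z=Rf(R)\ge1$, $\lambda=\lambda_k$ and $g=a+\int_0^xf$. Then $|g|\le2Z$ on $[0,R]$, and $g$ is increasing on $[R,\infty)$. Since $f(x)\ge f(R)(x/R)^k$ there,
\[
g(\lambda R)\ge-2Z+Z\,\frac{\lambda^{k+1}-1}{k+1}\ge2Z .
\]
Hence $g(\lambda R)\ge\max(1,\max_{[0,\lambda R]}|g|)$.

For $x\ge\lambda R$, we have $xf(x)\ge\lambda^{k+1}Z$ and $\int_R^xf\le xf(x)/(k+1)$. Therefore
\[
g(x)\le xf(x)\Big(\frac2{5k(k+1)}+\frac1{k+1}\Big)\le\frac{xg'(x)}k ,
\]
which says that $g(x)/x^k$ is non-decreasing on $[\lambda R,\infty)$.
\end{proof}

\end{document}
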